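\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PENN}{\operatorname{PENN}}
\newcommand*{\concat}{|\mskip-2mu|}

\title{Universality of Graph Neural Networks with Random Features:\\ A Short Proof by Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the universality of permutation-equivariant neural networks (PENNs) with random node features. Gonon, Meyer-Brandis, and Weber proved that these networks approximate in probability every measurable permutation-equivariant function of a directed graph of fixed size with node and edge features. They represent the target exactly as a composition of measurable maps and then follow the approximation errors through this composition. We give a short proof of the full theorem that needs neither step. Once the target is rounded and a set of small probability is discarded, the pairs of inputs that must be told apart form a compact set. It therefore suffices to distinguish two graphs at a time, which is a finite problem. The only cited tools are the inner regularity of Borel measures and the classical approximation theorem for networks with one hidden layer. The proof works for every continuous non-polynomial activation function.
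\end{abstract}

\section{Introduction}

Message-passing graph neural networks (GNNs) compute a label for each node of a graph by collecting information from its neighbors \citep{gilmer2017}. They are not universal approximators, since they cannot tell apart graphs on which the Weisfeiler--Leman test fails \citep{xu2019,morris2019}. A simple remedy is to attach a random feature to every node \citep{sato2021}. This was shown to give universality for invariant functions of graphs without features by \citet{abboud2021}, and for continuous invariant functions on compact sets of graphs by \citet{puny2020}.

In this note, we are concerned with the more general main theorem of \citet{gonon2026b}, restated as Theorem~\ref{thm:main} below. It treats a concrete one-layer architecture, the \emph{permutation-equivariant neural network} (PENN). The target may be any measurable permutation-equivariant function, the features may be unbounded, and the random features may depend on the graph.

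Our contribution is a simpler proof of this theorem. A PENN applies a feedforward network $\rho$ to the feature of a node and to a summary of the graph, called the readout. The original proof builds a measurable readout from which the entire graph can be reconstructed, and then replaces the readout and the reconstruction map by neural networks. We ask for much less. We round the target and require only that nodes with different rounded values hand different inputs to $\rho$. For a single pair of nodes this is easy to arrange, and it is an open condition on the pair. By compactness, finitely many readouts serve all pairs, outside a set of graphs of small probability. It then remains for $\rho$ to approximate finitely many constants on disjoint compact sets. The readout consists of neural networks from the start, so no error has to be carried through a composition.

The next section fixes notation. Section~\ref{sec:gnn} defines PENNs and random features and reviews earlier proofs. Section~\ref{sec:universality} contains the theorem and its proof, and Section~\ref{sec:conclusion} concludes. The Appendix supplies the lemma on two graphs and the form of the classical approximation theorem that we use.

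\section{Notation and Domain of Graphs}

\paragraph{Notation}
We write $[N]=\{1,\ldots,N\}$ and $S_N$ for the group of permutations of $[N]$. The $i$-th row of a matrix $x$ is $x_i$, the matrix $x\concat r$ has rows $(x_i,r_i)$, and $\|\cdot\|_\infty$ is the largest absolute value of an entry. Measurable means Borel measurable. Every Borel probability measure $\mu$ on $\R^n$ is \emph{inner regular}: for each Borel set $E$, the value $\mu(E)$ is the supremum of $\mu(K)$ over the compact sets $K\subseteq E$ \citep[Theorem~2.18]{rudin1987}.

Throughout, we fix a continuous activation function $\varrho:\R\to\R$ that is not a polynomial. A \emph{network} is a map $z\mapsto W_2(\varrho(W_1(z)))$ between Euclidean spaces, where $W_1,W_2$ are affine and $\varrho$ acts on each coordinate. Thus, all networks are continuous and have one hidden layer.

\paragraph{The Domain of Graphs}
A graph is an element $g=(x,a)$ of $\D_{N,d,d'}:=\R^{N\times d}\times\R^{N\times N\times d'}$, with node features $x_j\in\R^d$ and edge features $a_{i,j}\in\R^{d'}$. The neighborhood of node $j$ is $\mathcal{N}_g(j):=\{i\in[N]\mid a_{i,j}\neq0\}$. For $\sigma\in S_N$, the relabeled graph $\sigma(g)=(x',a')$ is given by
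\[
x'_{\sigma(j)}=x_j,\qquad a'_{\sigma(i),\sigma(j)}=a_{i,j},\qquad i,j\in[N].
\]
We call $f:\D_{N,d,d'}\to\R^{N\times l}$ \emph{permutation equivariant} if $f(\sigma(g))_{\sigma(k)}=f(g)_k$ for all $\sigma,g,k$, and $f:\D_{N,d,d'}\to\R^l$ \emph{permutation invariant} if $f(\sigma(g))=f(g)$ for all $\sigma,g$. The graphs with distinct node features form the open set
\[
\U_{N,d,d'}:=\{(x,a)\in\D_{N,d,d'}\mid x_i\neq x_j\text{ for all }i\neq j\}.
\]

\section{PENNs and Random Node Features}\label{sec:gnn}

The two definitions in this section are those of \citet{gonon2026b}, except that we allow only one hidden layer in each network. This restriction makes the theorem stronger.

\subsection{Permutation-Equivariant Neural Networks}

\begin{definition}\label{def:penn}
Given networks $\psi,\alpha,\phi,\rho$ of matching dimensions and a graph $g=(x,a)$, put
\begin{align}\label{eq:readout}
m_j(g):=\sum_{i\in\mathcal{N}_g(j)}\psi(x_j,a_{i,j},x_i),\qquad
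T(g):=\sum_{j\in[N]}\alpha\bigl(x_j,m_j(g)\bigr).
\end{align}
We call $T$ the \emph{readout} of $(\psi,\alpha)$. The \emph{PENN} with these four components is the map
\[
\PENN(g)_k:=\rho\Bigl(x_k,\ \sum_{i\in\mathcal{N}_g(k)}\phi(x_k,a_{i,k},x_i),\ T(g)\Bigr),\qquad k\in[N].
\]
\end{definition}

As in the original proof, we will take $\phi\equiv0$. Then
\begin{align}\label{eq:theta}
\PENN(g)_k=\rho\bigl(\theta_T(g,k)\bigr),\qquad\text{where}\quad\theta_T(g,k):=(x_k,0,T(g)).
\end{align}

\begin{remark}\label{rem:stack}
If $T_1,\ldots,T_n$ are the readouts of $(\psi_1,\alpha_1),\ldots,(\psi_n,\alpha_n)$, then $(T_1,\ldots,T_n)$ is again a readout. It belongs to $\psi=(\psi_1,\ldots,\psi_n)$ and $\alpha(y,w_1,\ldots,w_n)=(\alpha_1(y,w_1),\ldots,\alpha_n(y,w_n))$, which are networks obtained by placing the hidden layers side by side.
\end{remark}

\subsection{Random Node Features}

\begin{definition}\label{def:features}
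A random matrix $R$ with values in $\R^{N\times d_r}$ \emph{provides finite unique node features with high probability} if to each $p\in(0,1)$ there correspond $M\in\N$ and a measurable $h:\R^{d_r}\to[M]$ for which $h(R_1),\ldots,h(R_N)$ are pairwise distinct with probability at least $p$.
\end{definition}

Examples are independent uniform variables on $[0,1]$ and fixed or randomly permuted node identifiers. Rows with distinct labels are distinct, so letting $p\to1$ gives
\begin{align}\label{eq:distinct}
\mathbb{P}(R_i\neq R_j\text{ for all }i\neq j)=1.
\end{align}
This is the only property of $R$ that we use.

\paragraph{Related literature}
The only earlier proof of Theorem~\ref{thm:main} known to us is that of \citet[Section~4.1 and Appendix~A]{gonon2026b}, which builds on \citet{herzig2018} and \citet{gonon2026a}. It rests on two propositions. The first uses the labels $h(R_i)$ to write the graph into an $M\times M\times d'$ tensor and a matrix of flagged node features. A measurable decoder deletes the unused positions, records the new node indices, and evaluates the target. The second proposition approximates $\rho,\phi,\alpha,\psi$ in probability one after another, with tolerances that depend on the Lipschitz constants of the networks already chosen. A telescoping sum and union bounds then combine the errors.

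Our proof follows instead the known principle that a model which separates inputs can approximate functions of them. \citet{chen2019} establish this principle for continuous invariant functions on compact sets of graphs, using finite covers and a partition of unity. \citet{keriven2019}, \citet{azizian2021}, and \citet{geerts2022} treat equivariant functions with versions of the Stone--Weierstrass theorem. \citet{chen2023a,chen2023b} add Lusin's theorem to reach measurable targets arising from linear and mixed-integer programs, in the latter case with random features. In our setting, rounding the target removes the need for Lusin's theorem and for a Stone--Weierstrass or partition-of-unity argument.

Measurable functions of a graph and one of its nodes were also approximated in probability, for other GNN models, by \citet{scarselli2009} and \citet{dinverno2024}. These authors cut the feature space into small cells and encode the unfolding trees of the resulting finite set of graphs.

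Finally, the device in our Lemma~\ref{lem:two}, coding a set as a sum of powers, is used by \citet{zaheer2017} and \citet{xu2019}. \citet{amir2023} observe that the classical approximation theorem lets sums of neurons distinguish any two finite multisets.

\section{Universality of PENNs with Random Node Features}\label{sec:universality}

We first prove the theorem together with its version for measures. We then record its consequences for invariant functions and for averages over the random features.

\subsection{Universal Approximation Result}

\begin{theorem}[\citealp{gonon2026b}]\label{thm:main}
Fix $N,d,d',d_r,l\in\N$ and a norm $\|\cdot\|$ on $\R^{N\times l}$. On a common probability space, consider a random graph $(X,A)$ in $\D_{N,d,d'}$ and a random matrix $R$ in $\R^{N\times d_r}$ that provides finite unique node features with high probability. If $f:\D_{N,d,d'}\to\R^{N\times l}$ is measurable and permutation equivariant and $\varepsilon,\delta>0$, then some $\PENN:\D_{N,d+d_r,d'}\to\R^{N\times l}$ satisfies
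\[
\mathbb{P}\bigl(\|f(X,A)-\PENN(X\concat R,A)\|\le\varepsilon\bigr)\ge1-\delta.
\]
\end{theorem}

\begin{remark}
The original proof yields networks with a bounded, non-constant, Lipschitz activation function, such as the sigmoid. Every such function is continuous and non-polynomial, and is therefore covered here. So is ReLU.
\end{remark}

By \eqref{eq:distinct}, the law of $(X\concat R,A)$ is concentrated on $\U_{N,d+d_r,d'}$. Moreover, the function $(x\concat r,a)\mapsto f(x,a)$ is measurable and permutation equivariant, and all norms on $\R^{N\times l}$ are equivalent. Theorem~\ref{thm:main} thus follows from the next statement, applied with $d+d_r$ in place of $d$.

\begin{theorem}\label{thm:measure}
Suppose that $\mu$ is a Borel probability measure on $\D_{N,d,d'}$ with $\mu(\U_{N,d,d'})=1$, and that $f:\D_{N,d,d'}\to\R^{N\times l}$ is measurable and permutation equivariant. For all $\varepsilon,\delta>0$, there are a compact set $K$ with $\mu(K)>1-\delta$ and a PENN such that
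\[
\|f(g)-\PENN(g)\|_\infty\le\varepsilon\qquad\text{for all }g\in K.
\]
\end{theorem}

The proof uses two facts, both proved in the Appendix.
\begin{itemize}
\item For any two graphs $g,g'\in\U_{N,d,d'}$, there is a readout $T$ such that $\theta_T(g,k)=\theta_T(g',k')$ forces $(g',k')=(\sigma(g),\sigma(k))$ for some $\sigma\in S_N$ (Lemma~\ref{lem:two}).
\item A network can approximate prescribed constants on finitely many disjoint compact sets (Corollary~\ref{cor:constants}).
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:measure}]
\textit{Part 1: Rounding the target.}
Let $\bar f$ be obtained from $f$ by rounding every entry down to a multiple of $\varepsilon/2$. Then $\bar f$ is measurable and permutation equivariant, and it takes countably many values. Group the graphs $g\in\U_{N,d,d'}$ according to the value $\bar f(g)$ and the neighborhoods $\mathcal{N}_g(1),\ldots,\mathcal{N}_g(N)$. This gives a partition into countably many Borel sets, so finitely many of them have total measure greater than $1-\delta$. By inner regularity, these contain compact sets $K_1,\ldots,K_r$, one in each, whose union $K$ still has $\mu(K)>1-\delta$.

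On each $K_s$, the function $\bar f$ is constant and the sums in \eqref{eq:readout} run over fixed index sets. Every readout is therefore continuous on each of the finitely many closed sets $K_s$, and hence on $K$.

\smallskip
\textit{Part 2: Choosing the readout.}
Give $[N]$ the discrete topology and consider the pairs that must be told apart,
\[
B:=\bigl\{(g,k,g',k')\in(K\times[N])^2\ \big|\ \bar f(g)_k\neq\bar f(g')_{k'}\bigr\}.
\]
This set is a finite union of products $K_s\times\{k\}\times K_t\times\{k'\}$, so it is compact. For each readout $T$, the set
\[
O_T:=\bigl\{(g,k,g',k')\in B\ \big|\ \theta_T(g,k)\neq\theta_T(g',k')\bigr\}
\]
is open in $B$ by continuity. These sets cover $B$. Indeed, let $(g,k,g',k')\in B$. Since $\bar f$ is equivariant, no $\sigma$ satisfies $(g',k')=(\sigma(g),\sigma(k))$, so this point lies in $O_T$ for the readout $T$ that Lemma~\ref{lem:two} provides for $g,g'$.

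Choose a finite subcover $O_{T_1},\ldots,O_{T_n}$ with $n\ge1$. By Remark~\ref{rem:stack}, $T:=(T_1,\ldots,T_n)$ is a readout, and $O_T=O_{T_1}\cup\dots\cup O_{T_n}=B$.

\smallskip
\textit{Part 3: Choosing $\rho$.}
For each of the finitely many values $v\in\R^l$ that $\bar f(g)_k$ takes on $K\times[N]$, let
\[
C_v:=\bigl\{\theta_T(g,k)\ \big|\ (g,k)\in K\times[N],\ \bar f(g)_k=v\bigr\}.
\]
Each $C_v$ is compact, being a finite union of sets $\theta_T(K_s\times\{k\})$. The sets $C_v$ are pairwise disjoint because $O_T=B$. Corollary~\ref{cor:constants} gives a network $\rho$ that is within $\varepsilon/2$ of $v$ on $C_v$, for every $v$. The PENN in \eqref{eq:theta} is then within $\varepsilon/2$ of $\bar f$ on $K$, and hence within $\varepsilon$ of $f$.
\end{proof}

\subsection{Invariant Functions and Averages}

The invariant and averaged versions of the theorem in \citet{gonon2026b} follow at once.

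\begin{corollary}
Let $(X,A)$, $R$, $\varepsilon$, and $\delta$ be as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(i)] If $f:\D_{N,d,d'}\to\R^l$ is measurable and permutation invariant, then, for any norm on $\R^l$, some PENN satisfies
\[
\mathbb{P}\Bigl(\max_{k\in[N]}\|f(X,A)-\PENN(X\concat R,A)_k\|\le\varepsilon\Bigr)\ge1-\delta.
\]
\item[(ii)] If $f$ is as in Theorem~\ref{thm:main} and $(X,A,R^{(i)})$ has the same law as $(X,A,R)$ for each $i\in[n]$, then some PENN satisfies
\[
\mathbb{P}\Bigl(\Bigl\|f(X,A)-\frac1n\sum_{i=1}^n\PENN(X\concat R^{(i)},A)\Bigr\|\le\varepsilon\Bigr)\ge1-\delta.
\]
\end{itemize}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{thm:main} to the equivariant function $(f,\ldots,f)$ and the norm $y\mapsto\max_k\|y_k\|$. For (ii), apply it with $\delta/n$ in place of $\delta$. With probability at least $1-\delta$, all $n$ outputs are within $\varepsilon$ of $f(X,A)$, and then so is their average.
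\end{proof}

\paragraph{Discussion}
We compare the argument with the original one in three respects.
\begin{itemize}
\item Neither of the two original propositions is used or reproved. There is no exact representation of $f$, and hence no tensor encoding and no decoder. There are also no Lipschitz constants and no telescoping sum. Probability enters once, in the choice of $K$, and the total error is $\varepsilon/2+\varepsilon/2$.

\item The saving does not come from stronger citations. The original proof quotes the approximation of measurable functions in probability by feedforward networks. We quote uniform approximation on compact sets and regularity of measures, which are the ingredients from which such results are classically derived \citep{hornik1989}.

\item Like the theorem itself, the proof gives no bound on the size of the networks. The explicit representation of \citet{gonon2026b} also underlies their separate results on uniform approximation and on rates for smooth targets, which we do not address.
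\end{itemize}

\section{Conclusion}\label{sec:conclusion}

We have derived the universality of PENNs with random node features from a statement about two graphs and a finite subcover. The random features serve only to make the nodes distinct. The architecture enters only through three properties of its readouts: they are continuous when the neighborhoods are fixed, they can be concatenated, and they distinguish non-isomorphic graphs with distinct node features.

\appendix

\section{Auxiliary Result for Theorem~\ref{thm:measure}}

The following lemma concerns two fixed graphs, so only finitely many values of $\psi$ and $\alpha$ matter.

\begin{lemma}\label{lem:two}
For any $g=(x,a)$ and $g'=(x',a')$ in $\U_{N,d,d'}$, there is a readout $T$ with the following property. If $k,k'\in[N]$ and $\theta_T(g,k)=\theta_T(g',k')$, then $g'=\sigma(g)$ and $k'=\sigma(k)$ for some $\sigma\in S_N$.
\end{lemma}

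\begin{proof}
Say that a real-valued function $u$ \emph{codes} a finite set $P$ if the sums $\sum_{z\in Q}u(z)$, $Q\subseteq P$, are pairwise different. Every finite set $P=\{z_1,\ldots,z_r\}$ in a Euclidean space is coded by a network. This is trivial for $r=0$. Otherwise, Corollary~\ref{cor:constants} gives a network with $|u(z_s)-2^s|<1/r$ for all $s\in[r]$. Its sum over $Q$ is at distance less than $1$ from the even integer $\sum_{z_s\in Q}2^s$, which determines $Q$.

For $j\in[N]$, let $E_j:=\{(x_j,a_{i,j},x_i)\mid i\in\mathcal{N}_g(j)\}$, and define $E'_j$ in the same way from $g'$. Choose a network $\psi$ that codes $\bigcup_j(E_j\cup E'_j)$. With this $\psi$, let $V:=\{(x_j,m_j(g))\mid j\in[N]\}$, and define $V'$ in the same way from $g'$. Choose a network $\alpha$ that codes $V\cup V'$, and let $T$ be the readout of $(\psi,\alpha)$. Since the node features are distinct, no element of $E_j$ or $V$ is listed twice. Thus
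\[
m_j(g)=\sum_{z\in E_j}\psi(z),\qquad T(g)=\sum_{z\in V}\alpha(z),
\]
and likewise for $g'$.

Now suppose that $T(g)=T(g')$ and $x_k=x'_{k'}$. By the choice of $\alpha$, we have $V=V'$. Hence there is $\sigma\in S_N$ with $x'_{\sigma(j)}=x_j$ and $m_{\sigma(j)}(g')=m_j(g)$ for all $j$. By the choice of $\psi$, it follows that $E'_{\sigma(j)}=E_j$. The feature $a_{i,j}$ is the middle entry of the unique triple in $E_j$ that ends in $x_i$, or zero if there is no such triple. The same rule reads off $a'_{\sigma(i),\sigma(j)}$ from $E'_{\sigma(j)}=E_j$ and $x'_{\sigma(i)}=x_i$. Therefore $a'_{\sigma(i),\sigma(j)}=a_{i,j}$, and $g'=\sigma(g)$. Finally, $x'_{k'}=x_k=x'_{\sigma(k)}$ gives $k'=\sigma(k)$.
\end{proof}

\section{Feedforward Neural Networks}

We need one published result on feedforward networks. It is usually stated for real-valued functions, and the vector-valued form follows coordinate by coordinate.

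\begin{proposition}[{\citealp[Theorem~1]{leshno1993}; \citealp[Theorem~3.1]{pinkus1999}}]\label{prop:uat}
Let $\varrho$ be continuous and not a polynomial. For every continuous $F:\R^n\to\R^q$, every compact $C\subset\R^n$, and every $\eta>0$, there is a network $u$ with $\|u(z)-F(z)\|_\infty<\eta$ for all $z\in C$.
\end{proposition}

\begin{corollary}\label{cor:constants}
Let $C_1,\ldots,C_r\subset\R^n$ be nonempty, compact, and pairwise disjoint, let $v_1,\ldots,v_r\in\R^q$, and let $\eta>0$. Then there is a network $u$ with $\|u(z)-v_s\|_\infty<\eta$ for all $s\in[r]$ and $z\in C_s$.
\end{corollary}

\begin{proof}
Take $\gamma>0$ smaller than the distance between any two of the sets. The continuous function $F(z):=\sum_{s=1}^r v_s\max\{0,1-\operatorname{dist}(z,C_s)/\gamma\}$ equals $v_s$ on $C_s$. Apply Proposition~\ref{prop:uat} to $F$ on $C_1\cup\dots\cup C_r$.
\end{proof}

\end{document}
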